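# Solitary Waves and the $n^{-4/7}$ Barrier for Kernel Plug-In Detectors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Weak signals in unknown additive noise can be detected by inserting a kernel density estimate, computed from $n$ noise samples, in the maximum *a posteriori* (MAP) rule. Gustafsson, Hössjer, and Öberg showed that the excess asymptotic error probability of this detector is $O_p(n^{-4/9})$ for a class of smooth noise densities. We determine how far tuning can improve the rate. We treat two zero-sum signals, a fixed smooth, log-concave, positive definite kernel such as the logistic one, and any noise density with finite Fisher information. Bandwidth and truncation point may depend on both the sample and the true density. There are only two possibilities. If the density is Gaussian, or is a solitary wave of the kernel (smoothing turns it into a power of itself, up to an exponential factor), the excess can be made $O_p(n^{-1}\log n)$. For every other density it is almost surely at least of order $n^{-4/7}$, with an explicit constant that is attained for certain beta densities. Solitary waves exist for all kernels considered. For Student noise with $\nu$ degrees of freedom the best rate is exactly $n^{-4(\nu+2)/(7\nu+18)}$, so no tuning raises the exponent $4/9$ for the class as a whole.**

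***Index Terms*—Adaptive detection, efficacy, kernel estimate, lower bound, score function, solitary wave.**

## I. INTRODUCTION

We study a receiver that must decide which of two known weak signals was sent. The noise density $f$ is unknown, but a training sequence of $n$ noise samples is available.

Gustafsson, Hössjer, and Öberg [6] proposed to estimate $f$ by a positive kernel estimate with bandwidth $h$, to truncate the resulting score function at $\pm a$, and to use it in the MAP rule. Their construction builds on adaptive estimation, cf. [1]. They proved that the asymptotic error probability exceeds the optimal one by $O_p(n^{-4/9})$ when $f$ has three derivatives and satisfies certain integrability conditions. They also remarked that lighter tails permit faster rates. This leaves open how fast the detector can learn a *given* density when it is tuned in the best possible way.

A squared bias of order $h^4$ and a variance of order $(nh^3)^{-1}$ suggest the limit $n^{-4/7}$. For density estimation with positive kernels, the analogous limit holds without exception: Devroye and Penrod [4] proved that the expected $L^1$ error is at least of order $n^{-2/5}$ for every density.

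Detection is different, because decisions do not change when the score is multiplied by a positive number. If smoothing turns $f$ into a multiple of $f^\lambda$, the estimated score converges to $\lambda$ times the optimal one. The bias then costs nothing, and the bandwidth need not tend to zero. The equation for such densities is the convolution equation that describes solitary waves in dispersive media, cf. [3] and [7].

Our main result is that these densities and the Gaussian ones are the only exceptions. For them, the loss can be made $O_p(n^{-1}\log n)$. For all other densities with finite Fisher information, it is almost surely at least $(L(f)-o(1))n^{-4/7}$, simultaneously for all $h$ and $a$. The constant $L(f)>0$ is explicit and in general cannot be improved. We also find the exact best rate for each Student density. The exponents fill the interval $(4/9,4/7)$.

The closest earlier results are expansions for smooth densities and vanishing bandwidths. Mammen and Park [13] and Linton and Xiao [12] obtained them for adaptive location and regression estimators. Imai *et al.* [8] obtained them for the Fisher divergence of a kernel estimate raised to a tunable power that tends to one. They exclude by assumption the case where the leading bias is proportional to the score. Our bound needs no smoothness beyond finite Fisher information, covers all bandwidths and powers, and identifies the densities for which it fails. Scale invariance of the efficiency also underlies the score matching approach of [5]. Lower bounds for arbitrary score estimators, such as those in [10] and [15], are minimax and do not apply to an individual density.

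Our results concern the unsymmetrized off-line detector of [6]. We make no claim about signed kernels, location-dependent bandwidths, or on-line detectors.

Section II describes the detector and its loss. Section III treats the exceptional densities, and Section IV gives the lower bound and shows that it is sharp. Section V applies the results to standard noise models. All proofs are in the Appendices.

## II. DETECTION PROBLEM

### A. Model and Plug-In Detector

The received vector is $X=\theta s_k+N\in\mathbb R^t$, where $k\in\{1,2\}$ is uniformly distributed and $N$ has i.i.d. components with density $f$. The signals have uniformly bounded components, and each signal sums to zero. The amplitude $\theta$ is proportional to $t^{-1/2}$, and $|\theta s_1-\theta s_2|\to\Delta\in(0,\infty)$ as $t\to\infty$. The detector with score function $\psi=\rho'$ chooses the $k$ that minimizes $\sum_i\rho(X_i-\theta s_{ki})$.

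The following conditions on $f$ and on the kernel $K$ are in force throughout.

- i) $f$ is absolutely continuous and $I=\int (f')^2/f<\infty$.
- iia) $K$ is an even, log-concave probability density with a strictly positive Fourier transform.
- iib) $K$ is twice continuously differentiable, $K''(0)<0$, and $|K'|\le\kappa K$, $|K''|\le\kappa^2K$ for some $\kappa$.

Write $S=\{f>0\}$, $\psi_0=-f'/f$ on $S$, and
$$\mu_2=\int u^2K(u)\,du,\qquad R=\int K'(u)^2\,du .$$
The logistic kernel $K(u)=\frac14\operatorname{sech}^2(u/2)$, used in [6], satisfies iia) and iib), with $\mu_2=\pi^2/3$ and $R=1/30$.

The training sequence consists of the first $n$ terms of an i.i.d. sequence $N_1,N_2,\dots$ with density $f$, independent of $X$. With $K_h=K(\cdot/h)/h$, put
$$\hat f_h=\frac1n\sum_{i=1}^nK_h(\cdot-N_i),\qquad \hat\psi_h=-\frac{\hat f_h'}{\hat f_h},\qquad f_h=K_h*f,\qquad \psi_h=-\frac{f_h'}{f_h}.$$
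The plug-in detector uses the score $\hat\psi_{h,a}=\hat\psi_h1_{[-a,a]}$, where $h>0$ and $0<a\le\infty$.

### B. Error Probability and Efficacy Loss

Since the signals sum to zero, adding a constant to $\psi$ does not affect the decision. We may therefore center $\psi$ before applying [6, Theorem 2.1]. Let $\psi$ be bounded, with finitely many jumps and a bounded derivative between them. If $\int\psi\psi_0f>0$, that theorem shows that the error probability converges, as $t\to\infty$, to
$$\bar P(\psi)=G(\mathcal E(\psi)),\qquad G(x)=1-\Phi\Big(\frac{\Delta\sqrt x}2\Big),\qquad \mathcal E(\psi)=\frac{(\int\psi\psi_0f)^2}{\operatorname{Var}_f\psi}.$$
If $\int\psi\psi_0f\le0$, the detector is asymptotically no better than guessing. The MAP benchmark is $\bar P_0=G(I)$.

Let $\|\cdot\|$ be the norm of $L^2(f)$. Since $\int\psi_0f=0$, the efficacy loss is
$$D(\psi)=I-\mathcal E(\psi)=\min_{c,d\in\mathbb R}\|c\psi+d-\psi_0\|^2. \tag{2.1}$$
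The function $G$ is convex and decreasing. Hence
$$\bar P(\psi)-\bar P_0\ge\gamma D(\psi),\qquad \gamma=|G'(I)|>0. \tag{2.2}$$
The two sides are asymptotically equivalent when $D(\psi)\to0$ and $\int\psi\psi_0f>0$. The correlation is positive, with probability tending to one, for the detectors in all our upper bounds. It therefore suffices to study
$$D_n=\inf_{h>0,\ 0<a\le\infty}D(\hat\psi_{h,a}).$$
The infimum is taken separately for each training sequence. Thus $D_n$ is a lower bound for every tuning rule, including rules that know $f$. By (2.1), it is also a lower bound for the Fisher divergence $\|c\hat\psi_h-\psi_0\|^2$ of any power $\hat f_h^{\,c}$.

## III. EXCEPTIONAL NOISE DENSITIES

We call $f$ a *solitary wave of $K$* if $f>0$ everywhere and
$$(K_h*f)(y)=e^{\alpha+\beta y}f(y)^\lambda,\qquad y\in\mathbb R, \tag{3.1}$$
for some $h>0$ and real $\alpha,\beta,\lambda$. We call $f$ *exceptional* if it is Gaussian or a solitary wave of $K$.

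*Theorem 3.1:* Assume i), iia), and iib).

a) If $f$ is Gaussian, then $D_n=0$ for every training sequence.

b) If $f$ is a solitary wave, then $0<\lambda<1$, the score $\psi_0$ is bounded and continuous, and $f$ decays at least exponentially. With the fixed bandwidth of (3.1) and no truncation,
$$E\,D(\hat\psi_{h,\infty})=O(n^{-1}\log n).$$
If $\beta=0$, the right-hand side can be replaced by $O(n^{-1})$.

In part a), the infimum is approached as $h\to\infty$, where the plug-in detector becomes the linear detector. Part b) applies to a nonempty family for every kernel.

*Proposition 3.2:* Assume iia) and iib). For every $\lambda\in(0,1)$ there is an even, unimodal density that satisfies i) and (3.1) with $h=1$ and $\beta=0$.

The existence proof is the classical rearrangement argument, cf. [11] and [7]. We include it for completeness.

*Example 1:* The kernel $K(u)=\frac23(2e^{-2|u|}-e^{-4|u|})$ is the convolution of the Laplace densities $\frac r2e^{-r|u|}$ with $r=2$ and $r=4$. It satisfies iia) and iib). The identity
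$$(1-r^{-2}\partial^2)\operatorname{sech}^r=\tfrac{r+1}r\operatorname{sech}^{r+2}$$
gives $K*\operatorname{sech}^6=\frac8{15}\operatorname{sech}^2$. So $f=\frac{15}{16}\operatorname{sech}^6$ is a solitary wave with $\lambda=1/3$. At $h=1$, the estimated score converges to $2\tanh y$, whereas $\psi_0(y)=6\tanh y$. The score estimate is inconsistent, yet the detector approaches the MAP error probability at rate $1/n$.

## IV. ASYMPTOTICS FOR ALL OTHER DENSITIES

### A. The Lower Bound

Since $\psi_0$ is locally square-integrable on the open set $S$, the expression
$$q=(\psi_0^2-\psi_0')'$$
defines a distribution on $S$. For smooth $f$ it equals $(f''/f)'$. Put
$$B(f)=\min_{c,d}\|q-c\psi_0-d\|^2$$
if $q\in L^2(f)$, and $B(f)=\infty$ otherwise.

*Lemma 4.1:* Under i), $B(f)=0$ if and only if $f$ is Gaussian.

The equation that arises in the proof is essentially the stationary logarithmic Schrödinger equation, whose Gaussian solutions appear in [2]. Our main result follows, with $|S|$ denoting Lebesgue measure.

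*Theorem 4.2:* Assume i), iia), and iib), and suppose that $f$ is not exceptional. Then, almost surely,
$$\liminf_{n\to\infty}n^{4/7}D_n\ \ge\ L(f):=\frac74\Big(\frac{\mu_2^2B(f)}3\Big)^{3/7}\big(R\,|S|\big)^{4/7}\in(0,\infty]. \tag{4.1}$$

By (2.2), the excess error probability under any tuning rule obeys (4.1) with $L(f)$ replaced by $\gamma L(f)$. If $|S|=\infty$ or $B(f)=\infty$, not even the order $n^{-4/7}$ is attainable.

Theorems 3.1 and 4.2 and Fatou's lemma show that the attainable rates have a gap.

*Corollary 4.3:* Under i), iia), and iib), the following are equivalent:

a) $\liminf n^{4/7}D_n=0$ with positive probability;

b) $ED_n=O(n^{-1}\log n)$;

c) $f$ is Gaussian or a solitary wave of $K$.

### B. Sharpness and Exact Rates

The constant in (4.1) is attained.

*Theorem 4.4:* Assume iia) and iib), and let $f(y)\propto(1-y^2)_+^k$ with $k>5$. Then $L(f)<\infty$ and $n^{4/7}D_n\to L(f)$ in mean.

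For heavy tails, the exponent itself changes.

*Theorem 4.5:* Assume iia) and iib), and let $f$ be the Student density with $\nu>0$ degrees of freedom. Put
$$\varepsilon_n=n^{-4(\nu+2)/(7\nu+18)}.$$
Then $\liminf D_n/\varepsilon_n>0$ almost surely, and $ED_n=O(\varepsilon_n)$. The upper bound is attained with $h=\varepsilon_n^{1/4}$ and $a=n^{4/(7\nu+18)}$.

The upper bound is the bias–variance calculation of [6, Theorem 4.5] with different tuning. The lower bound is the new part.

*Remark:* All Student densities belong to the class for which [6] proves the rate $n^{-4/9}$. The exponent in Theorem 4.5 decreases to $4/9$ as $\nu\to0$. Hence, for every $\eta>0$, that class contains a fixed density at which no tuning gives the rate $n^{-4/9-\eta}$.

## V. EXAMPLES

By Theorem 3.1, a solitary wave is positive and has exponentially decaying tails and a bounded continuous score. This excludes compactly supported densities, Student densities, the Laplace density, and finite normal mixtures, for every admissible kernel.

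The logistic density is not a solitary wave of the logistic kernel either. By scaling, take $f=K$. Symmetry forces $\beta=0$ in (3.1). The Fourier transform of the left-hand side then has exponential decay rate $\pi(1+h)$. That of the right-hand side is proportional to $|\Gamma(\lambda+i\xi)|^2$, which has rate $\pi$.

Table I collects the consequences.

**TABLE I.** Smallest efficacy loss over all $h$ and $a$, for the logistic kernel.

| Noise density | Loss $D_n$ |
|---|---|
| Normal | $0$ |
| Solitary waves of Proposition 3.2 | $O_p(n^{-1})$ |
| Proportional to $(1-y^2)_+^k$, $k>5$ | $(L(f)+o_p(1))\,n^{-4/7}$ |
| Laplace, logistic, nonnormal finite normal mixtures | $n^{4/7}D_n\to\infty$ a.s. |
| Student, $\nu=3$ | exact order $n^{-20/39}$ |
| Cauchy | exact order $n^{-12/25}$ |

## APPENDIX I
## PROOFS FROM SECTION III

Throughout the Appendices, $C$ is a positive constant that may change between occurrences. It may depend on $f$, $K$, and other fixed objects, but not on $n$.

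By i), $f$ is bounded and uniformly continuous, vanishes at infinity, and has $f'\in L^1\cap L^2$. Also $f'=0$ almost everywhere off $S$. By iia) and iib), $K>0$, $K'<0$ on $(0,\infty)$, and there is $\kappa_0>0$ with $-K'(u)\ge\kappa_0K(u)$ for $u\ge1$. In particular, $K$ decays exponentially.

We have $|\hat\psi_h|,|\psi_h|\le\kappa/h$ and
$$\hat\psi_h-\psi_h=-\frac{(\hat f_h'-f_h')+\hat\psi_h(\hat f_h-f_h)}{f_h},\qquad \psi_h-\psi_0=-\frac{(f_h'-f')+\psi_0(f_h-f)}{f_h}. \tag{A1}$$
The variances of $\hat f_h$ and $\hat f_h'$ are at most $K(0)f_h/(nh)$ and $\kappa^2K(0)f_h/(nh^3)$. As in [6], it follows that, pointwise,
$$E(\hat\psi_h-\psi_h)^2\le\frac{4\kappa^2}{h^2}\min\Big\{1,\frac{K(0)}{nhf_h}\Big\}. \tag{A2}$$

### Proof of Theorem 3.1

a) Fix the sample, with mean $\bar N$, and fix $a<\infty$. As $h\to\infty$,
$$h^2\hat\psi_h(y)\to\frac{|K''(0)|}{K(0)}\,(y-\bar N)$$
uniformly on $[-a,a]$. Hence $D_n\le D\big((y-\bar N)1_{[-a,a]}\big)$. This tends to zero as $a\to\infty$, because $\psi_0$ is affine.

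b) If $\lambda\le0$, then $f_h\ge e^{\beta y}/C$, which contradicts integrability. So $\lambda>0$, and (3.1) gives
$$\lambda\psi_0=\psi_h+\beta. \tag{A3}$$
Thus $\psi_0$ is bounded and continuous. Then $\log f$ is Lipschitz, so $f\le Cf_h$. In other words,
$$f^{1-\lambda}\le Ce^{\beta y}. \tag{A4}$$
For $\lambda>1$ this contradicts the integrability of $f$. For $\lambda=1$ it forces $\beta=0$, so that $f_h=f$. This is impossible, since the Fourier transform of $K$ is less than one away from the origin. Hence $0<\lambda<1$.

If $\beta\ne0$, exponential decay follows on one side from (A4). On the other side it follows from $f^\lambda\le Ce^{-\beta y}$, which holds because $f_h$ is bounded.

If $\beta=0$, put $g=f^\lambda$. Then $g=K_h*(\omega g)$, where $\omega=e^{-\alpha}f^{1-\lambda}$ is bounded and vanishes at infinity. Choose $\eta>0$ such that $K_h(v)\le Ce^{-\eta|v|}$ and $\int K_h(v)e^{\eta|v|}dv\le2$. Since $\omega\le1/4$ outside a compact set,
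$$g\le C_0e^{-\eta|y|}+\tfrac14K_h*g$$
for some $C_0$. Iterating $m$ times gives $g\le2C_0e^{-\eta|y|}+4^{-m}\|g\|_\infty$, and we let $m\to\infty$. This argument used only (3.1) and the fact that $f$ is bounded and vanishes at infinity.

Finally, (A2) and (A3) give
$$E\,D(\hat\psi_{h,\infty})\le\lambda^{-2}E\|\hat\psi_h-\psi_h\|^2\le C\int\min\Big\{f,\frac f{nf_h}\Big\}.$$
Since $f\le Cf_h$ and $f$ decays exponentially, this is $O(n^{-1}\log n)$. If $\beta=0$, it is at most $Cn^{-1}\int f^{1-\lambda}=O(n^{-1})$. ∎

### Proof of Proposition 3.2

Let $p=1+\lambda\in(1,2)$ and $Q(u)=\int u\,(K*u)$. By Young's inequality,
$$m=\sup\{Q(u):\|u\|_{L^p}\le1\}$$
is finite, and it is clearly positive. By the Riesz rearrangement inequality, there is a maximizing sequence of nonnegative even functions $u_j$ that are nonincreasing in $|y|$. They satisfy $u_j(y)\le(2|y|)^{-1/p}$.

By Helly's theorem, a subsequence converges almost everywhere to some $u$. Dominated convergence gives convergence in $L^1([-1,1])$ and in $L^2(\{|y|>1\})$. Since $K\in L^1\cap L^\infty$, the form $Q$ is continuous on $L^1+L^2$. Hence $Q(u)=m$, and $\|u\|_{L^p}=1$ by Fatou's lemma and homogeneity.

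Differentiating $Q(u+sv)\le m\|u+sv\|_{L^p}^2$ at $s=0$ gives $K*u=mu^\lambda$. The left-hand side is positive, bounded, and continuous, and it vanishes at infinity. The same therefore holds for $u$, and the iteration in the preceding proof shows that $u$ decays exponentially.

Now $f=u/\int u$ satisfies (3.1). It is continuously differentiable, and its score is bounded by (A3), so i) holds. ∎

## APPENDIX II
## AUXILIARY RESULTS

### Proof of Lemma 4.1

For Gaussian $f$, both $q$ and $\psi_0$ are affine, so $B(f)=0$.

Conversely, suppose that $q=c\psi_0+d$, and let $U$ be a component of $S$. On $U$,
$$\psi_0^2-\psi_0'=-c\log f+dy+e \tag{A5}$$
as distributions, for some constant $e$. So $\psi_0'$ is locally integrable, $\psi_0$ is continuous, and (A5) then shows that $\psi_0\in C^1$. The left-hand side of (A5) is $f''/f$. Consequently
$$W=(f')^2+cf^2\log f-(c/2+dy+e)f^2$$
satisfies $W'=-df^2$, and $W$ has finite limits at both ends of $U$.

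Both limits are zero. At an infinite end, integrability of $(f')^2+f$ yields a sequence along which $|y|\{(f')^2+f\}\to0$, and $W\to0$ along it. At a finite end $y_0$, we have $f\to0$, so $(f')^2$ tends to the limit of $W$. If that limit were positive, then $(f')^2/f\ge1/(C|y-y_0|)$ near $y_0$, contradicting i).

Hence $d=0$ and $W\equiv0$, that is, $\psi_0^2=-c\log f+c/2+e$. Comparison with (A5) gives $\psi_0'=c/2$. So $\log f$ is a quadratic polynomial on $U$. It cannot tend to $-\infty$ at a finite point, so $U=\mathbb R$ and $f$ is Gaussian. ∎

Let $F$ and $F_n$ be the true and empirical distribution functions.

*Lemma II.1:* Almost surely, the following hold for all large $n$.

a) $\|F_n-F\|_\infty\le(2\log n/n)^{1/2}$. Consequently $\|\hat f_h-f_h\|_\infty\le C(\log n/n)^{1/2}/h$ for all $h$.

b) For all $|y|\le n$ and $n^{-3/2}\le h\le1$,
$$|\hat f_h(y)-f_h(y)|\le C\Big\{\Big(\frac{f_h(y)\log n}{nh}\Big)^{1/2}+\frac{\log n}{nh}\Big\}.$$

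c) Every point of a given compact set $J\subset S$ is within $(\log n)^2/n$ of a training sample.

*Proof:* Part a) follows from the Dvoretzky–Kiefer–Wolfowitz inequality [14] and integration by parts.

For b), the summands are bounded by $K(0)/h$ and have variance at most $K(0)f_h/h$. Apply Bernstein's inequality on a grid of mesh $n^{-6}$ in $(y,h)$. Both $\hat f_h(y)$ and $f_h(y)$ have Lipschitz constant $Cn^3$, so the bound extends between the grid points.

For c), cover $J$ by $O(n)$ intervals of length $(\log n)^2/n$. Each is empty with probability at most $\exp\{-(\log n)^2/C\}$.

The failure probabilities are summable in all three cases. ∎

The next lemma shows that the sampling error cannot be cancelled by adjusting a few parameters. We use the following result of Klein and Rio [9, Corollary 1.1 and Theorem 1.2]. Let $Y=\sup_v\sum_i\zeta_v(N_i)$, where the supremum is countable, $E\zeta_v(N_i)=0$, $|\zeta_v|\le b$, and $\sum_i\operatorname{Var}\zeta_v(N_i)\le\sigma^2$. Then, with $V=\sigma^2+2bEY$ and $x>0$,
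$$\operatorname{Var}Y\le V,\qquad P(Y\le EY-x)\le\exp\Big(-\frac{x^2}{2V+2bx}\Big). \tag{A6}$$

*Lemma II.2:* Let $J_n\subset[-n,n]$ be nonrandom compact sets with $|J_n|\ge1/C$ and $f\ge n^{-4/7}/C$ on $J_n$. Suppose that
$$\sup_{y\in J_n,\ h\le n^{-1/10}}\int\Big|\frac{f(y-hu)}{f(y)}-1\Big|K(u)\,du\to0. \tag{A7}$$
Let $w_1,w_2,w_3$ be nonrandom functions that are square-integrable on each $J_n$. Then, almost surely,
$$\int_{J_n}\frac{(\hat f_h'+gf_h)^2}f\ge(1-o(1))\frac{R|J_n|}{nh^3},$$
uniformly in $n^{-3/2}\le h\le n^{-1/10}$ and in $g\in\operatorname{span}(w_1,w_2,w_3)$ with $\|g\|_{L^2(J_n)}\le n$.

*Proof:* Fix $h$. Let $H=L^2(J_n,dy/f)$ and $T=R|J_n|/(nh^3)$. Then $Z=\hat f_h'-f_h'$ is the centered sum of the $H$-valued variables $\Xi_i=n^{-1}K_h'(\cdot-N_i)$. All estimates below are uniform in $h$.

By (A7), $f_h/f\to1$ uniformly on $J_n$. Using (A7), $(K')^2\le CK$, and $|f_h'|\le\kappa f_h/h$, we get
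$$E\|Z\|_H^2=\frac1n\int_{J_n}\frac{(K_h')^2*f-(f_h')^2}f=(1+o(1))T.$$
Next, $\|\Xi_i\|_H^2\le Cn^{4/7}/(n^2h^3)\le Cn^{-3/7}T$. For $\|v\|_H\le1$, the Cauchy–Schwarz inequality gives
$$\operatorname{Var}\langle v,Z\rangle_H\le\frac{\|K_h'\|_{L^1}}n\int_{J_n}\frac{v^2}{f^2}\,(|K_h'|*f)\le\frac C{nh^2}\le Cn^{-1/10}T. \tag{A8}$$

Let $Y$ be the distance in $H$ from $Z$ to the nonrandom space
$$\mathcal V=\operatorname{span}(f_h',\,w_1f_h,\,w_2f_h,\,w_3f_h).$$
Then $\|\hat f_h'+gf_h\|_H\ge Y$ for all $g$ in question. Since $\dim\mathcal V\le4$, (A8) gives $EY^2=(1+o(1))T$.

Moreover, $Y$ is the supremum of $\langle v,Z\rangle_H$ over a countable dense subset of the unit ball of $\mathcal V^\perp$. So (A6) applies with $b\le Cn^{-3/14}\sqrt T$ and $V\le Cn^{-1/10}T$. It gives $EY=(1+o(1))\sqrt T$ and
$$P\big(Y\le EY-\sqrt T/\log n\big)\le\exp\{-n^{1/10}/(C\log^2n)\}.$$
By the Borel–Cantelli lemma, the claim holds for all $h$ in a grid of mesh $n^{-10}$.

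Finally, $|\partial_h\hat f_h'|\le Cn^{9/2}$ and $|\partial_hf_h|\le Cn^3$. Moving $h$ to the nearest grid point thus changes $\hat f_h'+gf_h$ by at most $Cn^{-4}=o(\sqrt T)$ in $H$, and changes $T$ by a factor $1+o(1)$. ∎

The last lemma identifies the bias without any smoothness assumption.

*Lemma II.3:* Suppose that the conclusion of Lemma II.1 a) holds, that $h\to0$, and that $h\ge n^{-1/5}$. Then, for every $\varphi\in C_c^\infty(S)$,
$$h^{-2}\int(\hat\psi_h-\psi_0)\varphi\to-\frac{\mu_2}2\langle q,\varphi\rangle .$$

*Proof:* The function $w=\varphi'/f$ has compact support and $w'\in L^2$. On the support of $\varphi$, we have $\hat f_h/f\to1$ uniformly. Integration by parts gives
$$\int(\hat\psi_h-\psi_0)\varphi=\int\varphi'\log\frac{\hat f_h}f=\int(\hat f_h-f)w+O\big(\|\hat f_h-f_h\|_\infty^2+\|f_h-f\|_{L^2}^2\big).$$

The Fourier transform $\tilde K$ of $K$ satisfies $|\tilde K(\xi)-1|\le C\min(|\xi|,\xi^2)$, and $\tilde K(\xi)-1\sim-\mu_2\xi^2/2$ at the origin. Since $f',w'\in L^2$, Plancherel's theorem and dominated convergence give
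$$\|f_h-f\|_{L^2}=o(h),\qquad h^{-2}\int(f_h-f)w\to-\frac{\mu_2}2\int f'w'.$$
By Lemma II.1 a), both $\|\hat f_h-f_h\|_\infty^2$ and
$$\Big|\int(\hat f_h-f_h)w\Big|\le\|F_n-F\|_\infty\|w'\|_{L^1}$$
are $o(h^2)$. It remains to note that
$$\int f'w'=-\int\psi_0\varphi''-\int\psi_0^2\varphi'=\langle q,\varphi\rangle.\qquad∎$$

## APPENDIX III
## PROOF OF THEOREM 4.2

A *test set* is a finite union of nondegenerate compact intervals with rational endpoints, contained in $S$. There are countably many test sets, and the supremum of their measures is $|S|$. Each of them satisfies the hypotheses of Lemma II.2 for large $n$.

Fix a realization for which the conclusions of Lemmas II.1 and II.2 hold for every test set, with $(w_1,w_2,w_3)=(1,\psi_0,q)$. Here $q$ is replaced by zero if $B(f)=\infty$. The rest of the argument is deterministic.

A *tuning sequence* is a choice of $h,a,c,d$ depending on $n$, for $n$ in an infinite set. Its residual is
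$$r_n=c\hat\psi_{h,a}+d-\psi_0.$$

*Lemma III.1:* Suppose that $f$ is not exceptional and that $\|r_n\|\to0$. Then $h\to0$, $c\to1$, and $d\to0$. Moreover, eventually $h\ge n^{-2/5}$, and each compact subset of $S$ is eventually contained in $[-a,a]$.

*Proof:* It suffices to prove the claims along a further subsequence of any given subsequence. We may thus assume that $a\to a_0\in[0,\infty]$ and that one of the five cases below applies throughout.

Put $S_1=S\cap(-a_0,a_0)$ and $S_2=S\setminus[-a_0,a_0]$. On compact subsets of $S_2$, eventually $r_n=d-\psi_0$. So if $S_2\neq\emptyset$, then $d\to d_0$ and $\psi_0=d_0$ almost everywhere on $S_2$. We claim that
$$\text{if }\psi_0\text{ is essentially bounded on bounded subsets of }S_1,\text{ then }S_1=\mathbb R. \tag{A9}$$
Indeed, $\log f$ then cannot tend to $-\infty$ at a finite point, so $S=\mathbb R$. If $a_0<\infty$, then $f$ is a positive multiple of $e^{-d_0y}$ on each of the two tails, which contradicts integrability.

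By (A9), $S_1$ is nonempty and $\psi_0$ is not almost everywhere constant on it. Choose a test set $J\subset S_1$ on which $\psi_0$ is not almost everywhere constant. Choose smooth $\varphi_1,\varphi_2$, supported in the interior of $J$, with
$$\int\varphi_1=\int\psi_0\varphi_2=0,\qquad\int\psi_0\varphi_1=\int\varphi_2=1.$$
Since $\int r_n\varphi_j\to0$, integration by parts gives
$$c\int\varphi_1'\log\hat f_h=1+o(1),\qquad d=-c\int\varphi_2'\log\hat f_h+o(1). \tag{A10}$$

*Case 1: $h\to\infty$.* Because $F_n\to F$, we have $h^{j+1}\hat f_h^{(j)}\to K^{(j)}(0)$ locally uniformly for $j=0,1,2$. Hence $h^2\hat\psi_h'\to|K''(0)|/K(0)>0$. It follows that
$$c\hat\psi_h(y)+d=c'(y+o(1))+d'$$
locally uniformly, for some numbers $c',d'$ depending on $n$. These are bounded, since $1$ and $y$ are linearly independent on $J$. Passing to a limit shows that $\psi_0$ is affine on $S_1$. By (A9), $f$ is Gaussian, a contradiction.

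*Case 2: $h\to h_0\in(0,\infty)$.* Now $\hat\psi_{h,a}$ converges boundedly and almost everywhere to $\psi^*=\psi_{h_0}1_{[-a_0,a_0]}$.

Suppose first that $\psi^*$ is not constant in $L^2(f)$. Then $c$ and $d$ are bounded, and in the limit $\psi_0$ is a nonconstant affine function of $\psi^*$. By (A9), $S_1=\mathbb R$. Integration yields (3.1), a contradiction.

Suppose next that $\psi^*$ equals a constant $e$ in $L^2(f)$ and that $S_2=\emptyset$. Then $f_{h_0}'=-ef_{h_0}$ on $S$. Since $K'$ is odd, $\int f_{h_0}'f=0$, so $e=0$. Consequently
$$\int(K_{h_0}*f')f'=\int f_{h_0}'f'=0,$$
which contradicts the positivity of $\tilde K$.

Finally, suppose that $\psi^*$ is constant in $L^2(f)$ and that $S_2\ne\emptyset$. The constant is then zero, so $f_{h_0}'=0$ on $S_1$. By symmetry, assume that $S$ meets $(a_0,\infty)$. Then $f$ is a positive multiple of $e^{-d_0y}$ on that half-line, so $d_0>0$ and $S$ cannot meet $(-\infty,-a_0)$. Thus $y_0=\inf S$ is finite and lies in the closure of $S_1$, which gives $f_{h_0}'(y_0)=0$. But $K'>0$ on $(-\infty,0)$, so $f_{h_0}'(y_0)>0$, a contradiction.

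*Case 3: $h\le n^{-3/2}$.* Consider a gap between two consecutive ordered samples. Let $y$ lie at distance $hu\ge h$ to the right of its left end, and at least $h\log n/\kappa_0$ to the left of its midpoint. Every sample to the right of $y$ is then at distance at least $h(u+2\log n/\kappa_0)$. Therefore, for large $n$,
$$-nh^2\hat f_h'(y)\ge\kappa_0K(u)-n\cdot\kappa n^{-2}K(u)>0.$$
The mirror argument applies to the right half of the gap. So, outside a set of measure $O(nh\log n)=o(1)$, the score $\hat\psi_h$ is positive on the left halves of the gaps and negative on the right halves.

By Lemma II.1 c), applied to a slightly larger test set, $J$ is covered by gaps whose lengths tend to zero uniformly. Hence the indicators of $\{\hat\psi_h>0\}$ and $\{\hat\psi_h<0\}$ both converge weak-$*$ to $1/2$ in $L^\infty(J)$.

On one of these sets $r_n\ge d-\psi_0$, and on the other $r_n\le d-\psi_0$. It follows first that $d$ is bounded. Along a subsequence with $d\to d_1$, it then follows that
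$$\liminf\int_Jr_n^2\ge\frac12\int_J(d_1-\psi_0)^2>0,$$
a contradiction.

*Case 4: $n^{-3/2}\le h\le n^{-2/5}$.* Put $\Lambda=(1+(nh)^{-1})\log^2n$. Lemma II.1 b) and c) give, on $J$,
$$\frac{K(0)}{nh}\exp\Big(-\frac{\kappa\log^2n}{nh}\Big)\le\hat f_h\le C\Lambda .$$
Thus $|\log\hat f_h|\le C\Lambda$ on $J$. By (A10), $1/|c|\le C\Lambda$ and $|d/c|\le C\Lambda$. So $g=(\psi_0-d)/c$ satisfies $\|g\|_{L^2(J)}\le C\Lambda$, which is eventually at most $n$.

On $J$ we have $r_n=-c(\hat f_h'+g\hat f_h)/\hat f_h$. By Lemma II.2 and $|\hat f_h-f_h|\le C\Lambda$,
$$\|r_n\|_{L^2(J)}\ge\frac{(nh^3)^{-1/2}}{C\Lambda^2}-C.$$
Considering $nh\ge1$ and $nh<1$ separately, we find that
$$(nh^3)^{-1/2}\Lambda^{-2}\ge\frac{n^{1/10}}{4\log^4n}\to\infty,$$
a contradiction.

*Case 5: $h\to0$ and $h\ge n^{-2/5}$.* By Lemma II.1 a), $\hat f_h\to f$ uniformly. The two integrals in (A10) then tend to $1$ and $0$, so $c\to1$ and $d\to0$. If $S_2$ were nonempty, then $d_0=0$, and $f$ would be a positive constant on a half-line. Hence $S\subset(-a_0,a_0)$, and all the claims hold. ∎

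*Lemma III.2:* Under the assumptions of Lemma III.1, let $J$ be any test set.

a) If $h\le n^{-1/10}$, then $\|r_n\|^2\ge(1-o(1))R|J|/(nh^3)$.

b) If $h\ge n^{-1/5}$ and $\|r_n\|=O(h^2)$, then $B(f)<\infty$ and
$$\|r_n\|^2\ge\big(\tfrac14\mu_2^2B(f)-o(1)\big)h^4.$$

c) If the conditions of both a) and b) hold, then $\|r_n\|^2$ is at least the sum of the two lower bounds.

*Proof:* Let $n^{-2/5}\le h\le n^{-1/10}$, and let $g\in\operatorname{span}(w_1,w_2,w_3)$ be bounded in $L^2(J)$. By Lemma II.1 a), $\hat f_h/f\to1$ uniformly on $J$, and
$$\|g(\hat f_h-f_h)\|_{L^2(J)}=o\big((nh^3)^{-1/2}\big).$$
Lemma II.2 therefore gives
$$\int_J(\hat\psi_h-g)^2f=\int_J\frac{(\hat f_h'+g\hat f_h)^2f}{\hat f_h^2}\ge(1-o(1))\frac{R|J|}{nh^3}. \tag{A11}$$
Part a) follows with $g=(\psi_0-d)/c$.

For b) and c), pass to a subsequence along which $r_n/h^2$ converges weakly in $L^2(f)$ to some $r$. For $\varphi\in C_c^\infty(S)$ and large $n$,
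$$\frac1{h^2}\int r_n\varphi=\frac c{h^2}\int(\hat\psi_h-\psi_0)\varphi+\frac{c-1}{h^2}\int\psi_0\varphi+\frac d{h^2}\int\varphi .$$
The left-hand side tends to $\int r\varphi$, and Lemma II.3 gives the limit of the first term on the right. Taking $\varphi=\varphi_1$ and $\varphi=\varphi_2$ shows that $(c-1)/h^2$ and $d/h^2$ have finite limits $c^*$ and $d^*$. Hence
$$r=-\tfrac12\mu_2q+c^*\psi_0+d^* \tag{A12}$$
as distributions on $S$. Thus $q\in L^2(f)$ and $\|r\|^2\ge\mu_2^2B(f)/4$.

Weak convergence also gives
$$\|r_n\|^2=h^4\|r\|^2+\|r_n-h^2r\|^2+o(h^4),$$
which proves b). On $J$ we have $r_n-h^2r=c(\hat\psi_h-g)$ with $g=(\psi_0-d+h^2r)/c$. By (A12), this $g$ is admissible in (A11), which proves c). ∎

To finish the proof of the theorem, note that $B(f)>0$ by Lemma 4.1. We may assume that $\ell=\liminf n^{4/7}D_n$ is finite. Choose a tuning sequence with $n^{4/7}\|r_n\|^2\to\ell$.

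Lemma III.2 a) gives $h\ge n^{-1/7}/C$, so $\|r_n\|=O(h^2)$. Part b) then gives $B(f)<\infty$ and $h\le Cn^{-1/7}$. Along a subsequence, $n^{1/7}h\to\tau\in(0,\infty)$, and part c) yields
$$\ell\ge\tfrac14\mu_2^2B(f)\tau^4+R|J|\tau^{-3}$$
for every test set $J$. Let $|J|\uparrow|S|$ and minimize over $\tau$. The minimum is $L(f)$. ∎

## APPENDIX IV
## PROOFS FROM SUBSECTION IV-B

### Proof of Theorem 4.4

For $|y|<1$, put $\delta=1-|y|$. Then $f(y)$ is of exact order $\delta^k$, and
$$|f^{(j)}(y+v)|\le C(\delta+|v|)^{k-j},\qquad j\le3.$$
Thus $|q|\le C\delta^{-3}$, and $B(f)<\infty$ because $k>5$. Since $f$ is not exceptional, Theorem 4.2 applies.

For $h\le1/2$ we have $f\le Cf_h$, as one sees by keeping only those shifts in the convolution that move $y$ toward the origin by at most $h$. We claim that
$$|\psi_h-\psi_0|\le Ch^2\delta^{-3}. \tag{A13}$$
If $\delta\ge h$, Taylor's formula gives $|f_h^{(j)}-f^{(j)}|\le Ch^2\delta^{k-j-2}$ for $j=0,1$, and (A13) follows from (A1). If $\delta<h$, both scores are bounded by $C/\delta\le Ch^2\delta^{-3}$. Taylor's formula and (A1) also show that $h^{-2}(\psi_h-\psi_0)\to-\mu_2q/2$ pointwise.

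Choose $c^*,d^*$ to minimize the norm of $r$ in (A12). Let $\tau$ minimize $\tau^4\|r\|^2+2R\tau^{-3}$, whose minimum value is $L(f)$. Take
$$h=\tau n^{-1/7},\qquad a=\infty,\qquad c=1+c^*h^2,\qquad d=d^*h^2.$$
Then
$$r_n=c(\hat\psi_h-\psi_h)+\{c(\psi_h-\psi_0)+h^2(c^*\psi_0+d^*)\}.$$
At a fixed $y\in(-1,1)$, the term in braces is $h^2(r(y)+o(1))$.

In the first identity of (A1), the term $(\hat f_h'-f_h')/f_h$ has mean zero and variance $(R+o(1))/(nh^3f(y))$. The other term is negligible. Indeed, $h\hat\psi_h(y)$ is bounded and tends to zero in probability by (A2), so
$$E\,\hat\psi_h^2(\hat f_h-f_h)^2\le(E\hat\psi_h^4)^{1/2}\big(E(\hat f_h-f_h)^4\big)^{1/2}=o(h^{-2})\,O((nh)^{-1}).$$
Therefore
$$n^{4/7}E\,r_n(y)^2f(y)\to\tau^4r(y)^2f(y)+R\tau^{-3}.$$
By (A2) and (A13), the left-hand side is at most $C(1+\delta^{k-6})$, which is integrable. Dominated convergence gives $\limsup n^{4/7}ED_n\le L(f)$.

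On the other hand, Theorem 4.2 and bounded convergence give $E(L(f)-n^{4/7}D_n)_+\to0$. Together, these two facts prove convergence in mean. ∎

### Proof of Theorem 4.5

Put $A_n=n^{4/(7\nu+18)}$. Then
$$\varepsilon_n=A_n^{-\nu-2}=\frac{A_n}{n\varepsilon_n^{3/4}},\qquad\varepsilon_n\le n^{-4/9}.$$
The Student density satisfies $|f^{(j)}|\le Cf$ for $j\le3$, and
$$f(y-v)\le C(1+|v|)^{\nu+1}f(y).$$
Also, $\int_{|y|>A_n}\psi_0^2f$ is of exact order $\varepsilon_n$.

*Upper bound.* Taylor's formula gives $|f_h^{(j)}-f^{(j)}|\le Ch^2f$ for $j=0,1$ and $h\le1$. By (A1) and (A2), for small $h$,
$$E\|\hat\psi_{h,A_n}-\psi_0\|^2\le C\Big(h^4+\frac{A_n}{nh^3}+\varepsilon_n\Big).$$
Take $h=\varepsilon_n^{1/4}$.

*Lower bound.* The density is not exceptional, by Theorem 3.1 b). The sets $J_n=[-A_n,A_n]$ satisfy the hypotheses of Lemma II.2. Indeed, (A7) follows from the bounds above, and
$$f\ge A_n^{-\nu-1}/C\ge n^{-4/7}/C\quad\text{on }J_n.$$
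Fix a realization as in Appendix III for which the conclusion of Lemma II.2 also holds for these sets. Suppose that some tuning sequence has $\|r_n\|^2=o(\varepsilon_n)$. Lemma III.1 gives $c\to1$ and $d\to0$. We show that three further properties hold for large $n$.

First, $h\ge n^{-1/5}$. Otherwise Lemma III.2 a) would give $\|r_n\|^2\ge n^{-2/5}/C$ along a subsequence.

Second, $h\le\varepsilon_n^{1/4}\le n^{-1/9}$. Otherwise $\|r_n\|=o(h^2)$ along a subsequence, contradicting Lemma III.2 b) and $B(f)>0$.

Third, $a>A_n$. Otherwise, because $\psi_0$ is odd and $f$ is even,
$$\|r_n\|^2\ge\int_{|y|>A_n}(d-\psi_0)^2f\ge\int_{|y|>A_n}\psi_0^2f\ge\varepsilon_n/C.$$

On $J_n$ we now have $nhf/\log n\to\infty$ uniformly. Lemma II.1 b) thus gives
$$|\hat f_h-f_h|\le C\Big(\frac{f\log n}{nh}\Big)^{1/2},$$
and hence $\hat f_h/f\to1$ uniformly on $J_n$. The function $g=(\psi_0-d)/c$ is uniformly bounded, so
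$$\int_{J_n}\frac{g^2(\hat f_h-f_h)^2}f\le\frac{CA_n\log n}{nh}=o\Big(\frac{A_n}{nh^3}\Big).$$
As in (A11), Lemma II.2 yields
$$\|r_n\|^2\ge(1-o(1))\frac{2RA_n}{nh^3}\ge(2R-o(1))\,\varepsilon_n.$$
This contradiction proves that $\liminf D_n/\varepsilon_n>0$. ∎
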